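\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\mb}{\mathbf}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\oSig}{\overline{\bm{\Sigma}}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Second-Order Extended Kalman Filters and Their Inverses: Critical Curvature and Almost Sure Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stability guarantees available for the second-order extended Kalman filter (SOEKF) and its inverse (I-SOEKF) assume that the filter covariance stays bounded. We determine how much non-linearity this assumption tolerates. Consider $n$-dimensional dynamics with Lipschitz constant $\rho<1$, component Hessians of norm at most $\kappa$, and process noise covariance $q\mb I$. The SOEKF covariance, started at $q\mb I$, is bounded for all such dynamics and all sensors if and only if $\kappa^2qn(1+\sqrt n)\le(1-\rho^2)^2$. For the one-step SOEKF that observes the whole state in isotropic noise, we give an explicit critical curvature for every $\rho>0$. Above it, there is an analytic system on which the error grows doubly exponentially, almost surely and from every initialization, although the first-order filter and the two-step SOEKF are stable. For $\rho\le1/3$ and suitable initial covariances, this curvature is the exact worst-case threshold of mean-square stability in every dimension and at all noise levels. It is then also the threshold for the one-step I-SOEKF that observes a stable adversary's estimate in isotropic noise. Finally, we construct a scalar contraction on which the two-step SOEKF is stable while its inverse diverges almost surely, for every saturating action map.
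\end{abstract}

\section{Introduction}
In inverse filtering, an `adversary' tracks a `defender' with a forward filter, and the defender estimates the adversary's estimate from noisy observations of its actions \cite{KR}. Singh, Chattopadhyay and Mishra treated non-linear systems by inverting the extended Kalman filter (EKF) \cite{PartI}. For highly non-linear systems \cite{PartII}, they inverted the classical two-step second-order EKF (SOEKF) \cite{Jazwinski,BarShalom}, derived a one-step prediction form of both filters, and gave stability theorems for that form; see also \cite{Thesis}. These theorems follow Reif \textit{et al.} \cite{Reif} in assuming that the covariance computed by the filter is uniformly bounded. They also assume that the error stays in a small ball. The use of the one-step form is justified in \cite{PartII} by the similar convergence behavior of the two forms, a point taken from the first-order theory.

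Bounded covariance is a much stronger hypothesis for the SOEKF than for the EKF, because the second-order recursion is quadratic in the covariance. Take the scalar dynamics $f(x)=\pi^{-2}\sin^2(\pi x)$ with unit process noise, and observe the state in additive noise. Start the one-step SOEKF from the estimate $0$ and the variance $1$. At integers we have $f=f'=0$ and $f''=2$, so the recursion reads $\hat x_{k+1}=\Sigma_k$, $\Sigma_{k+1}=1+2\Sigma_k^2$. Whatever the data, the estimates are
\[
0,\ 1,\ 3,\ 19,\ 723,\ 1045459,\ \ldots,
\]
while each new state is within $0.11$ of a standard Gaussian variable. This example depends on a special initial condition. It leaves open at which curvature the failure begins, whether it can occur from all initial conditions, and whether an inverse filter can fail when its forward filter does not.

Among prior works, Del Moral \textit{et al.} \cite{DelMoral} obtained error bounds that can be checked in advance for the extended Kalman--Bucy filter on contractive, fully observed models. Karvonen \textit{et al.} \cite{Karvonen} extended such bounds to a class that includes the EKF and Gaussian integration filters. Their Assumption 4.1 requires the squared correction to the predicted mean to grow at most linearly with the covariance, which excludes the SOEKF. On the negative side, blow-up of the estimate for a well-behaved signal is known in ensemble filtering as catastrophic filter divergence \cite{Gottwald}, and Kelly \textit{et al.} \cite{Kelly} gave a rigorous example with exponential growth. To our knowledge, no sharp stability threshold has been given for the SOEKF or its inverse. Our main contributions are:\\
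\textbf{1) Critical curvature.} We work with the Jacobian and Hessian bounds used in \cite{PartII}. For contractive dynamics and arbitrary sensors, we find the exact Hessian bound up to which the covariance is bounded. For the one-step filter with a full-state sensor, we find the exact bound when the state is scalar or the sensor is accurate enough, and we locate it within a dimension-free factor otherwise. In all these cases it is of order $n^{-3/4}$. With a full-state sensor and a contraction condition on the model, we also bound the mean-square error, with no hypothesis on the filter's trajectory.\\
\textbf{2) Almost sure divergence.} At every curvature above the critical one, an explicit, fully observed, analytic system makes the one-step SOEKF diverge doubly exponentially from every initialization. The EKF and the two-step SOEKF are stable on that system. Hence the two forms of the SOEKF do not have the same stability properties.\\
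\textbf{3) Inverse filters.} The covariance of the one-step inverse SOEKF (I-SOEKF) stays below the defender's copy of the forward covariance if it starts there. With directly observed actions, both bounds above carry over to this filter. For the two-step form the comparison fails. We give a system with saturating actions on which the forward filter is stable and its correctly specified inverse diverges almost surely.

Section~\ref{sec:model} states the model and Section~\ref{sec:filters} the filters. Section~\ref{sec:stab} contains the results, and Section~\ref{sec:sum} summarizes them and their limits. The proofs are in the appendices.

Vectors and matrices are in boldface, and $\mb 1$ is the all-ones vector. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\mb e\|_{L^2}=(\mathbb E\|\mb e\|^2)^{1/2}$. The positive semidefinite (p.s.d.) order is $\preceq$, the eigenvalues of a symmetric matrix are $\lambda_i(\cdot)$, and $t_+=\max(t,0)$. In almost sure (a.s.) statements, the constants in $O(\cdot)$ may be random.

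\section{System Model}\label{sec:model}
As in \cite{PartII}, the defender's state $\mb x_k\in\mathbb R^n$, the adversary's observation and the defender's observation are
\begin{equation}
\mb x_{k+1}=f(\mb x_k)+\mb w_k,\qquad \mb y_k=h(\mb x_k)+\mb v_k,\qquad \mb a_k=g(\hx_k)+\bm\epsilon_k ,
\end{equation}
where $\hx_k$ is the adversary's estimate. The maps $f,h,g$ are $C^2$. The noises are independent, centered and Gaussian, with positive definite covariances $q\mb I$, $\mb R$ and $\Sig_\epsilon$. The initial state is square integrable and independent of them. All filters start from deterministic values. The defender knows its own state and computes an estimate $\mb z_k$ of $\hx_k$.

For $\rho,\kappa>0$, let $\mathcal F(\rho,\kappa)$ be the class of $f$ such that
\[
\|\nabla f(\mb x)\|\le\rho,\qquad \|\nabla^2[f(\mb x)]_i\|\le\kappa\qquad\text{for all }\mb x\text{ and }i .
\]
We call $\kappa$ the curvature. The \textit{full sensor} is $h(\mb x)=\mb x$ with $\mb R=r\mb I$, $0<r<\infty$.

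The error of a forward filter is $\mb x_k-\hx_k$, and that of an inverse filter is $\hx_k-\mb z_k$. A filter is \textit{stable} if its error is bounded in $L^2$ uniformly in $k$. It \textit{diverges doubly exponentially} if, a.s., the logarithm of the norm of its error equals $W2^k+O(\log k)$ for a random $W\in(0,\infty)$. The mean-square error then tends to infinity, by Fatou's lemma.

\section{Second-Order Filters}\label{sec:filters}
For tuples $\cA=(\mb A_i)$ and $\cB=(\mb B_j)$ of symmetric $n\times n$ matrices, define
\[
[\mb b(\cA;\Sig)]_i=\tfrac12\Tr(\mb A_i\Sig),\qquad [\mb C(\cA,\cB;\Sig)]_{i,j}=\tfrac12\Tr(\mb A_i\Sig\mb B_j\Sig),
\]
and $\mb C(\cA;\Sig)=\mb C(\cA,\cA;\Sig)$. For a matrix $\mb L$, the tuple $\mb L\cB$ has entries $\sum_j[\mb L]_{i,j}\mb B_j$. Below, $\mb F,\mb H$ are the Jacobians of $f,h$, and $\cA,\cB$ are the tuples of their component Hessians.

\subsection{Forward filter}
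The \textit{one-step} SOEKF \cite[Sec.~III-A]{PartII} evaluates all derivatives at $\hx_k$ and sets
\begin{align}
\mb S&=\mb H\Sig_k\mb H^T+\mb R+\mb C(\cB;\Sig_k),\qquad \mb K=(\mb F\Sig_k\mb H^T+\mb C(\cA,\cB;\Sig_k))\mb S^{-1},\nonumber\\
\hx_{k+1}&=f(\hx_k)+\mb b(\cA;\Sig_k)+\mb K(\mb y_k-h(\hx_k)-\mb b(\cB;\Sig_k)),\nonumber\\
\Sig_{k+1}&=\mb F\Sig_k\mb F^T+q\mb I+\mb C(\cA;\Sig_k)-\mb K\mb S\mb K^T.\label{eq:one}
\end{align}
Deleting $\mb b$ and $\mb C$ gives the one-step EKF. For the full sensor, put $\psi(\sigma)=r\sigma/(r+\sigma)$. Then
\begin{equation}\label{eq:full}
\mb K=\mb F\Sig_k(\Sig_k+r\mb I)^{-1},\qquad \Sig_{k+1}=\mb F\psi(\Sig_k)\mb F^T+q\mb I+\mb C(\cA;\Sig_k).
\end{equation}

The \textit{two-step} SOEKF evaluates $\mb F,\cA$ at $\hx_k$ and $\mb H,\cB$ at the prediction $\bm\zeta$:
\begin{align}
\bm\zeta&=f(\hx_k)+\mb b(\cA;\Sig_k),& \mb P&=\mb F\Sig_k\mb F^T+q\mb I+\mb C(\cA;\Sig_k),\nonumber\\
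\mb S&=\mb H\mb P\mb H^T+\mb R+\mb C(\cB;\mb P),& \mb K&=\mb P\mb H^T\mb S^{-1},\nonumber\\
\hx_{k+1}&=\bm\zeta+\mb K(\mb y_{k+1}-h(\bm\zeta)-\mb b(\cB;\mb P)),& \Sig_{k+1}&=\mb P-\mb K\mb S\mb K^T.\label{eq:two}
\end{align}

\subsection{Inverse filter}
The defender does not know the forward gain. Following \cite[Remark 2]{PartI} and \cite[Remark 1]{PartII}, it runs the forward gain and covariance recursion with $\mb z_k$ in place of $\hx_k$. We call this the \textit{replica} and denote its matrices by $\Sig^\circ_k,\mb P^\circ,\mb K^\circ$. The transition map of the inverse filter is, for the one-step and two-step forms respectively,
\begin{align}
\bar f_k(\mb x)&=f(\mb x)+\mb b(\cA;\Sig_k^\circ)+\mb K^\circ\big(h(\mb x_k)-h(\mb x)-\mb b(\cB;\Sig^\circ_k)\big),\label{eq:inv1}\\
\bar f_k(\mb x)&=f(\mb x)+\mb b(\cA;\Sig_k^\circ)+\mb K^\circ\big(h(\mb x_{k+1})-h(f(\mb x)+\mb b(\cA;\Sig_k^\circ))-\mb b(\cB;\mb P^\circ)\big).\label{eq:inv2}
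\end{align}
The gain and the $\mb b$ terms are parameters and do not vary with $\mb x$. The I-SOEKF is the SOEKF of the same form for the transition $\bar f_k$, the process noise covariance $\mb K^\circ\mb R\mb K^{\circ T}$, and the sensor $(g,\Sig_\epsilon)$. Its estimate is $\mb z_k$ and its covariance is $\oSig_k$.

\section{Stability Analyses}\label{sec:stab}
\subsection{Critical curvature}
We use $r=\infty$, with $\psi(\sigma)=\sigma$, to describe an arbitrary sensor, and in that case we require $\rho<1$. The map $\varphi(\sigma)=q+\rho^2\psi(\sigma)$ is increasing and concave and has a unique positive fixed point $s\ge q$. Put
\[
\mu=\varphi'(s)=\rho^2/(1+s/r)^2 .
\]
Concavity gives $\mu s\le s-q$, so $\mu<1$. Define the \textit{critical curvature} $\kappa_*$ by
\begin{equation}\label{eq:crit}
\kappa_*^2=\frac2n\,\max_{d>0}\ \frac{s+d-\varphi(s+d)}{(s+d)^2+(n-1)s^2},
\end{equation}
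and let $d_*$ be a maximizer. The numerator lies between $(1-\mu)d$ and $d$. Hence the maximum is attained and is continuous in $\rho$. Since $d/(ns^2+2sd+d^2)$ is largest at $d=\sqrt n\,s$,
\begin{equation}\label{eq:sandwich}
\frac{1-\mu}{n(1+\sqrt n)s}\le\kappa_*^2\le\frac1{n(1+\sqrt n)s}.
\end{equation}
For $r=\infty$ the left inequality is an equality, with $\mu=\rho^2$ and $s=q/(1-\rho^2)$.

\subsection{Forward SOEKF stability}
\begin{theorem}[Boundedness up to the critical curvature]\label{thm:upper}
Let $f\in\mathcal F(\rho,\kappa)$ and $q\mb I\preceq\Sig_0\preceq s\mb I$. If $r<\infty$, consider the one-step SOEKF with the full sensor. If $r=\infty$, consider either form with any sensor. Assume one of the following.\\
(i) $\kappa\le\kappa_*$, and $n=1$ or $\mu\le1/3$. In this case put $d=d_*$.\\
(ii) $\kappa^2n(1+\sqrt n)s\le1-\mu$. In this case put $d=\sqrt n\,s$.\\
Then, wherever the derivatives are evaluated,
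\begin{equation}\label{eq:cov}
\sum_{i=1}^n(\lambda_i(\Sig_k)-s)_+\le d\qquad\text{for all }k.
\end{equation}
Suppose in addition that $r<\infty$ and
\begin{equation}\label{eq:theta}
\theta:=\sup_{\mb x,\mb x'}\|\nabla f(\mb x)-\nabla f(\mb x')\|+\frac{\rho r}{q+r}<1 .
\end{equation}
Then for every initial estimate the error $\mb e_k=\mb x_k-\hx_k$ satisfies
\begin{equation}\label{eq:mse}
\|\mb e_k\|_{L^2}\le\theta^k\|\mb e_0\|_{L^2}+\frac{\sqrt n}{1-\theta}\Big(\frac{\kappa(ns+d)}2+\sqrt{q+\rho^2r}\Big).
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

The matching example is the map
\begin{equation}\label{eq:example}
f_\omega(\mb x)=\Big(\rho-\frac{n\kappa}{\omega}\Big)\mb x+\frac{\kappa}{\omega^2}\,\mb 1\sum_{j=1}^n\big(1-\cos(\omega[\mb x]_j)\big).
\end{equation}

\begin{theorem}[Divergence above the critical curvature]\label{thm:lower}
Consider the full sensor, with any $n\ge1$ and $\rho,q,r\in(0,\infty)$, and let $\kappa>\kappa_*$. For all sufficiently large $\omega$, we have $f_\omega\in\mathcal F(\rho,\kappa)$, and the following hold for $f=f_\omega$ and all $\hx_0$ and $\Sig_0\succeq\mb 0$.\\
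1) The one-step SOEKF diverges doubly exponentially, and $\Tr\Sig_k\to\infty$ a.s.\\
2) The one-step EKF and the two-step SOEKF are stable.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{corollary}[Exact thresholds]\label{cor}
Let $\Sig_0=q\mb I$ and fix $\hx_0$.\\
1) Consider the one-step SOEKF with the full sensor, and let $n=1$ or $\mu\le1/3$. The covariance is bounded for every $f\in\mathcal F(\rho,\kappa)$ if and only if $\kappa\le\kappa_*$.\\
2) Let $\rho\le1/3$, with $n,q,r$ arbitrary. The same filter is stable for every $f\in\mathcal F(\rho,\kappa)$ if and only if $\kappa\le\kappa_*$.\\
3) Let $\rho<1$ and fix either form of the SOEKF. The covariance is bounded for every $f\in\mathcal F(\rho,\kappa)$ and every sensor if and only if
\[
\kappa^2qn(1+\sqrt n)\le(1-\rho^2)^2 .
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{remark}
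The condition $\mu\le1/3$ holds whenever $\sqrt3\rho r\le q+r$. It therefore covers unstable dynamics if the sensor is accurate. As $r\to0$, \eqref{eq:sandwich} gives $\kappa_*^2\to1/(qn(1+\sqrt n))$. For contractive dynamics, passing from no sensor to a perfect one thus multiplies the one-step critical curvature by only $1/(1-\rho^2)$. The reason is visible in \eqref{eq:full}, where the Hessian term uses the covariance before the measurement has reduced it.
\end{remark}

\begin{remark}
The estimate $\mb C(\cA;\Sig)\preceq\frac12\kappa^2n^2\|\Sig\|^2\mb I$ used in \cite[App.~A]{PartII} would certify only curvatures of order $n^{-1}$. It can be attained in one direction, but not in all directions at once. Counting the excess over $s$ by a trace, as in \eqref{eq:cov}, gives the correct order $n^{-3/4}$.
\end{remark}

\subsection{Inverse SOEKF stability}
\begin{theorem}[One-step I-SOEKF]\label{thm:inv1}
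Consider the one-step I-SOEKF with $\mb 0\preceq\oSig_0\preceq\Sig_0^\circ$.\\
1) For all $f,h,g$ and all data, $\oSig_k\preceq\Sig_k^\circ$ for every $k$.\\
Now take the full sensor, $g(\mb x)=\mb x$ and $\Sig_\epsilon=r_\epsilon\mb I$. Let the adversary use any stable filter for which $\hx_k$ is a function of $\mb y_0,\ldots,\mb y_{k-1}$.\\
2) Under the assumptions of Theorem~\ref{thm:upper}, including \eqref{eq:theta} and with $\Sig_0^\circ$ in place of $\Sig_0$, the I-SOEKF is stable.\\
3) On the system of Theorem~\ref{thm:lower}, the I-SOEKF diverges doubly exponentially for all $\mb z_0$ and $\Sig_0^\circ$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:inv1}.\end{proof}

\begin{remark}
For $\rho\le1/3$, parts 2 and 3 make $\kappa_*$ the exact stability threshold of this inverse filter. Part 3 applies when the adversary runs the one-step EKF. The experiments of \cite{PartII} include an I-SOEKF facing a forward EKF, and the mismatch is harmless there. In the one-step form it can cause divergence.
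\end{remark}

In the two-step form, the inverse filter can fail with no mismatch at all. Call a $C^2$ map $g:\mathbb R\to\mathbb R$ \textit{saturating} if, for some $L$, it is constant on $(-\infty,-L]$ and on $[L,\infty)$. Such a map may equal the identity on an arbitrarily long interval.

\begin{theorem}[A stable two-step SOEKF with a divergent inverse]\label{thm:inv2}
Let $n=1$, $q=1/100$, $R=2$, and
\[
f(x)=\Big(1-\frac2\omega\Big)x+\frac{1-\cos\omega x}{\omega^2},\qquad h(x)=x-\frac{1-\cos\omega^2x}{\omega^4},
\]
where $\omega$ is a sufficiently large integer. Let $\Sigma_0,\Sigma_0^\circ\in[0,1/2]$ and $\overline\Sigma_0\ge0$, with arbitrary initial estimates.\\
1) The two-step SOEKF is stable, and $\Sigma_k,\Sigma_k^\circ\le1/2$ for all $k$ and all data.\\
2) For every saturating $g$ and every $\Sigma_\epsilon>0$, the two-step I-SOEKF diverges doubly exponentially, and $\overline\Sigma_k\to\infty$ a.s.
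\end{theorem}
\begin{proof}See Appendix~\ref{app:inv2}.\end{proof}

\begin{remark}
The forward recursion \eqref{eq:two} treats the second-order terms of $f$ and $h$ as uncorrelated, so it adds their squares. The inverse filter expands the composite map \eqref{eq:inv2}, so it squares their sum. The example exploits the cross term. The failure belongs to the algorithm, since a defender that simply reported $z_k=x_k$ would have bounded error.
\end{remark}

\begin{remark}
These examples do not contradict the conditional theorems of \cite{PartII}. The systems in Theorems~\ref{thm:lower} and~\ref{thm:inv2} have bounded Jacobians with bounded inverses, bounded Hessians and cubic Taylor remainders. They show that these properties do not imply the covariance bound assumed there, and that conclusions cannot in general be transferred between the two forms.
\end{remark}

\section{Summary}\label{sec:sum}
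We found the exact curvature at which the SOEKF covariance can become unbounded for contractive dynamics with arbitrary sensors. We did the same for the one-step filter with the full sensor when $n=1$ or $\mu\le1/3$. In the remaining full-sensor cases, our results place the threshold between $\sqrt{1-\mu}\,\kappa_*$ and $\kappa_*$ without determining it. Our mean-square guarantees need the full sensor and \eqref{eq:theta}. With directly observed actions, the one-step inverse filter obeys the same bounds, whereas the two-step inverse of a stable filter can diverge under saturating actions. The examples are worst cases with rapidly oscillating Hessians, and we have not estimated how long divergence takes to begin.

\appendices
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\subsection{Preliminaries}
Part 2 of the next lemma is the second-order analogue of the classical Joseph form.

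\begin{lemma}\label{lem:alg}
1) For $\Sig\succeq\mb 0$, the matrix $\mb C(\cA;\Sig)$ is p.s.d. and non-decreasing in $\Sig$. If $\cA$ has $n$ entries of norm at most $\kappa$, then $\Tr\mb C(\cA;\Sig)\le\frac12n\kappa^2\|\Sig\|_F^2$.\\
2) In \eqref{eq:one}, for every matrix $\mb L$,
\[
\Sig_{k+1}+(\mb L-\mb K)\mb S(\mb L-\mb K)^T=(\mb F-\mb L\mb H)\Sig_k(\mb F-\mb L\mb H)^T+q\mb I+\mb L\mb R\mb L^T+\mb C(\cA-\mb L\cB;\Sig_k).
\]
The same holds with any process noise covariance in place of $q\mb I$. Taking $\mb L=\mb K$ shows that the covariances stay p.s.d.
\end{lemma}
\begin{proof}
For a vector $\mb u$, put $\mb A=\sum_i[\mb u]_i\mb A_i$. Then $\mb u^T\mb C(\cA;\Sig)\mb u=\frac12\Tr(\mb A\Sig\mb A\Sig)$. A product of two p.s.d. matrices has non-negative trace. Hence, for $\mb 0\preceq\Sig\preceq\Sig'$,
\[
0\le\Tr(\mb A\Sig\mb A\Sig)\le\Tr(\mb A\Sig\mb A\Sig')\le\Tr(\mb A\Sig'\mb A\Sig').
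\]
Also $\Tr(\mb A_i\Sig\mb A_i\Sig)\le\|\mb A_i\Sig\|_F^2\le\kappa^2\|\Sig\|_F^2$. For part 2, bilinearity of $\mb C$ shows that both sides equal $\mb F\Sig_k\mb F^T+q\mb I+\mb C(\cA;\Sig_k)-\mb L\mb S\mb K^T-\mb K\mb S\mb L^T+\mb L\mb S\mb L^T$.
\end{proof}

\subsection{Proof of the theorem}
The classes $\mathcal F(\rho,\kappa)$ increase with $\kappa$. To prove \eqref{eq:cov}, we may therefore assume that $\kappa$ is as large as (i) or (ii) permits. Put $c=n\kappa^2/2$ and
\[
D(\Sig)=\sum_i(\lambda_i(\Sig)-s)_+=\max_{\mb 0\preceq\bm\Pi\preceq\mb I}\Tr\big(\bm\Pi(\Sig-s\mb I)\big).
\]
The second expression shows that $D$ is non-decreasing and that $D(\mb X+\mb Y)\le D(\mb X)+\Tr\mb Y$ for $\mb Y\succeq\mb 0$. In every case of the theorem,
\[
\Sig_{k+1}\preceq\mb F\psi(\Sig_k)\mb F^T+q\mb I+\mb C(\cA;\Sig_k).
\]
The ordered eigenvalues of $\mb F\psi(\Sig_k)\mb F^T$ are at most $\rho^2$ times those of $\psi(\Sig_k)$. With $d_i=(\lambda_i(\Sig_k)-s)_+$, Lemma~\ref{lem:alg} gives
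\begin{equation}\label{eq:D}
D(\Sig_{k+1})\le\sum_i\big[\varphi(s+d_i)-s+c(s+d_i)^2\big]=cns^2+\sum_id_i\gamma(d_i),
\end{equation}
where
\[
\gamma(t)=\frac{\mu}{1+t/(r+s)}+2cs+ct .
\]
We have $D(\Sig_0)=0$. It remains to show that $\sum_id_i\le d$ makes the right side of \eqref{eq:D} at most $d$.

In case (ii), $\gamma\le\mu+2cs+cd$ on $[0,d]$. The right side is then at most $\mu d+c(ns^2+2sd+d^2)=d$.

In case (i), definition \eqref{eq:crit} says that $cns^2+d\gamma(d)=d$. If $n=1$, the claim follows because $t\gamma(t)$ is increasing. Let $\mu\le1/3$. The first-order condition at the maximizer in \eqref{eq:crit} gives
\[
2c(s+d)=1-\varphi'(s+d)\ge1-\mu\ge2\mu .
\]
Therefore $\gamma(d)-\gamma(0)=d\,(c-\mu/(r+s+d))\ge0$. As $\gamma$ is convex, $\gamma\le\gamma(d)$ on $[0,d]$, and the claim follows. This proves \eqref{eq:cov}.

For the error, write $f(\mb x_k)-f(\hx_k)=\widetilde{\mb F}\mb e_k$, where $\widetilde{\mb F}$ is the average of $\nabla f$ over the segment joining the two points. By \eqref{eq:full},
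\begin{equation}\label{eq:err}
\mb e_{k+1}=\big[\widetilde{\mb F}-\mb F+r\mb F(\Sig_k+r\mb I)^{-1}\big]\mb e_k-\mb b(\cA;\Sig_k)+\mb w_k-\mb K\mb v_k .
\end{equation}
Since $\Sig_k\succeq q\mb I$, the bracket has norm at most $\theta$. Moreover $\|\mb b(\cA;\Sig_k)\|\le\frac12\sqrt n\kappa\Tr\Sig_k$ and $\Tr\Sig_k\le ns+d$. The gain has norm at most $\rho$ and is independent of $(\mb w_k,\mb v_k)$, so $\mathbb E\|\mb w_k-\mb K\mb v_k\|^2\le n(q+\rho^2r)$. Minkowski's inequality and iteration give \eqref{eq:mse}.

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}\label{app:lower}
\subsection{Preliminaries}
The first lemma describes the covariance when the estimate always lands on a worst point. The second shows that occasional runs of such landings produce very large values. The third is the usual argument for doubly exponential sequences \cite{Aho}.

\begin{lemma}\label{lem:ideal}
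Let $r\le\infty$, $\kappa>\kappa_*$, and $\mathcal T(\Sig)=\varphi(\Sig)+\frac12\kappa^2\|\Sig\|_F^2\mb 1\mb 1^T$. Then $\Tr\mathcal T^j(\mb 0)$ is non-decreasing in $j$ and tends to infinity.
\end{lemma}
\begin{proof}
The iterate has an eigenvalue $\lambda_j$ along $\mb 1$ and the eigenvalue $s_j=\varphi^j(0)\uparrow s$ on the orthogonal complement. With $c=n\kappa^2/2$,
\[
\lambda_0=0,\qquad\lambda_{j+1}=\varphi(\lambda_j)+c\big(\lambda_j^2+(n-1)s_j^2\big).
\]
By induction $\lambda_j$ is non-decreasing. A finite limit $\lambda$ would satisfy $\lambda-\varphi(\lambda)=c(\lambda^2+(n-1)s^2)>0$. Then $\lambda>s$, and \eqref{eq:crit} would give $\kappa\le\kappa_*$.
\end{proof}

\begin{lemma}\label{lem:runs}
Let $(\mathcal G_k)$ be a filtration, and let events $E_k\in\mathcal G_k$ satisfy $\mathbb P(E_k\mid\mathcal G_{k-1})\ge p_0>0$ for $k\ge2$. Let $t_k$ be positive random variables. Suppose there are constants $N\in\mathbb N$ and $\alpha>0$ such that, for all $\ell\ge0$, we have $t_k\ge\alpha2^{2^\ell}$ whenever $E_{k-N-\ell},\ldots,E_{k-1}$ all occur. Then $\limsup_k\log t_k/\log k=\infty$ a.s.
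\end{lemma}
\begin{proof}
Put $N_i=N+\lceil2\log_2i\rceil$. The interval $[2^i,2^{i+1})$ contains $\lfloor2^i/N_i\rfloor$ disjoint blocks of length $N_i$. The probability that some $E_k$ fails in every block is at most $\exp(-p_0^{N_i}\lfloor2^i/N_i\rfloor)$. This is summable, because $p_0^{N_i}$ decreases only polynomially in $i$. Thus a.s., for every large $i$, some $k\in(2^i,2^{i+1}]$ has $t_k\ge\alpha2^{i^2}$.
\end{proof}

\begin{lemma}\label{lem:square}
Let $t_k>0$ satisfy $\log t_{k+1}=2\log t_k+O(\log k)$ and $\limsup_k\log t_k/\log k=\infty$. Then $\log t_k=W2^k+O(\log k)$ for some $W\in(0,\infty)$.
\end{lemma}
\begin{proof}
The increments of $2^{-k}\log t_k$ are $O(2^{-k}\log k)$. Summing them gives the formula with a finite $W$. The second hypothesis rules out $W\le0$.
\end{proof}

\subsection{Proof of the theorem}
Put $\delta=n\kappa/\omega$. The Jacobian of \eqref{eq:example} is $(\rho-\delta)\mb I$ plus a matrix of norm at most $\delta$, so its singular values lie in $[\rho-2\delta,\rho]$. Every component has the Hessian $\mb A(\mb x)=\kappa\operatorname{diag}(\cos\omega[\mb x]_j)$. Hence $f_\omega\in\mathcal F(\rho,\kappa)$, and
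\[
\mb b(\cA;\Sig)=\tfrac12\Tr(\mb A\Sig)\,\mb 1,\qquad \mb C(\cA;\Sig)=\tfrac12\Tr(\mb A\Sig\mb A\Sig)\,\mb 1\mb 1^T .
\]
Let $\varphi_-$ and $s_-$ be $\varphi$ and $s$ with $\rho$ replaced by $\rho-2\delta$. Take $\omega$ so large that $2\delta<\rho$, that $\kappa$ exceeds the critical curvature for $\rho-\delta$, and that
\begin{equation}\label{eq:small}
2\delta+\rho r/(r+s_-)<1 .
\end{equation}
This is possible because $\kappa_*$ is continuous in $\rho$ and the left side of \eqref{eq:small} tends to $\sqrt\mu$. Write $\mb A_k=\mb A(\hx_k)$ and $t_k=\Tr\Sig_k$.

\textit{Step 1: The phases are spread out.} Let $\mathcal G_k$ be generated by $\mb x_0,\ldots,\mb x_{k-1}$ and all the noises $\mb v_j,\bm\epsilon_j$. Then $\hx_k$, the gain $\mb K$ at time $k$, and $\Sig_{k+1}$ are $\mathcal G_k$-measurable. For $k\ge1$,
\begin{equation}\label{eq:noise}
\hx_{k+1}=(\text{a $\mathcal G_k$-measurable vector})+\mb K\mb w_{k-1},
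\end{equation}
and $\mb w_{k-1}$ is independent of $\mathcal G_k$. Since $\Sig_k\succeq q\mb I$, the singular values of $\mb K$ are at least $(\rho-2\delta)q/(q+r)$. The conditional law of $\hx_{k+1}$ is therefore the convolution of a fixed non-degenerate Gaussian with a probability measure. It follows that the conditional density of $\omega\hx_{k+1}$ modulo $2\pi$ lies between two positive constants on the $n$-torus.

\textit{Step 2: The covariance takes very large values.} For a given estimate, the map $\Sig_k\mapsto\Sig_{k+1}$ in \eqref{eq:full} is non-decreasing, by Lemma~\ref{lem:alg} and the identity $\psi(\Sig)=r\mb I-r^2(\Sig+r\mb I)^{-1}$. It is jointly continuous in $\Sig_k$ and the phases $\omega\hx_k$. At phase zero it is the map $\mathcal T$ of Lemma~\ref{lem:ideal} for $\rho-\delta$. Choose $N$ with $\Tr\mathcal T^N(\mb 0)>16/\kappa^2$.

Let $E_k$ be the event that $\cos\omega[\hx_k]_j\ge1-\varepsilon$ for all $j$. By continuity, we can fix $\varepsilon\in(0,1/2]$ such that $N$ consecutive steps of this kind, started from $\mb 0$, end with trace at least $16/\kappa^2$. By monotonicity the same holds from any covariance. The Cauchy--Schwarz inequality for the eigenvalues of $\Sig_k^{1/2}\mb A_k\Sig_k^{1/2}$ gives, at every step,
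\begin{equation}\label{eq:sq}
t_{k+1}\ge\tfrac n2\Tr(\mb A_k\Sig_k\mb A_k\Sig_k)\ge\tfrac12\big(\Tr(\mb A_k\Sig_k)\big)^2 .
\end{equation}
On $E_k$ this implies $\kappa^2t_{k+1}/8\ge(\kappa^2t_k/8)^2$. By Step 1, Lemma~\ref{lem:runs} applies with $\alpha=8/\kappa^2$. Thus $\limsup_k\log t_k/\log k=\infty$ a.s.

\textit{Step 3: The Hessian term is never very small.} Let $\mb X_k\ne\mb 0$ be p.s.d. and $\mathcal G_{k-1}$-measurable. Some diagonal entry of $\mb X_k$ is at least $\Tr\mb X_k/n$. The set of angles whose cosine lies in a given interval of length $\eta$ has measure $O(\sqrt\eta)$. Integrating first over the phase belonging to that entry, we obtain from Step 1
\[
\mathbb P\big(|\Tr(\mb A_k\mb X_k)|\le k^{-3}\Tr\mb X_k\big)=O(k^{-3/2}).
\]
By the Borel--Cantelli lemma, a.s. for all large $k$,
\begin{equation}\label{eq:anti}
k^{-3}\Tr\mb X_k\le|\Tr(\mb A_k\mb X_k)|\le\kappa\Tr\mb X_k .
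\end{equation}
Take $\mb X_k=\Sig_k$. Then \eqref{eq:sq} gives $t_{k+1}\ge\frac12k^{-6}t_k^2$. Also $t_{k+1}=O(t_k^2)$, since $t_k\ge nq$. Lemma~\ref{lem:square} yields $\log t_k=W2^k+O(\log k)$ with $W>0$.

\textit{Step 4: The estimate diverges.} The norms of $\mb x_k$ and $\mb y_k$ are a.s. at most $e^{O(k)}$, because their second moments grow at most exponentially. Since $f_\omega(\mb 0)=\mb 0$ and $\|\mb K\|\le\rho$,
\begin{equation}\label{eq:rem}
\big\|\hx_{k+1}-\tfrac12\Tr(\mb A_k\mb X_k)\mb 1\big\|\le3\rho\|\hx_k\|+e^{O(k)}.
\end{equation}
Iteration gives $\|\hx_k\|\le e^{O(k)}(1+\max_{j<k}t_j)\le\exp(W2^{k-1}+O(k))$. By \eqref{eq:anti}, $\log|\Tr(\mb A_k\mb X_k)|=W2^k+O(\log k)$. This term dominates both the right side of \eqref{eq:rem} and $\|\mb x_{k+1}\|$. Hence $\log\|\mb x_{k+1}-\hx_{k+1}\|=W2^k+O(\log k)$, which proves part 1.

\textit{Step 5: The other filters are stable.} For the one-step EKF, $\lambda_{\min}(\Sig_k)\ge\varphi_-^k(0)\uparrow s_-$. Its error obeys \eqref{eq:err} without $\mb b$. By \eqref{eq:small}, after a deterministic time the bracket has norm at most a constant less than one. This gives stability.

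For the two-step SOEKF, $\Sig_{k+1}=\psi(\mb P)\preceq r\mb I$, so $\mb b(\cA;\Sig_k)$ is bounded. The smallest eigenvalue of $\mb P$ is again bounded below by the iterates of $\varphi_-$. The error obeys
\[
\mb e_{k+1}=r(\mb P+r\mb I)^{-1}\big(\widetilde{\mb F}\mb e_k+\mb w_k-\mb b(\cA;\Sig_k)\big)-\mb K\mb v_{k+1},
\]
with $\|\widetilde{\mb F}\|\le\rho$ and $\|\mb K\|\le1$. Stability follows from \eqref{eq:small}.

\subsection{Proof of the corollary}
Part 1 follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. So does part 2, since $\rho\le1/3$ gives $\mu\le1/9$ and $\theta<3\rho\le1$. Sufficiency in part 3 is Theorem~\ref{thm:upper}(ii) with $r=\infty$.

For necessity, suppose the inequality fails, and choose $\rho_0\in(0,\rho)$ for which it still fails. Take $h\equiv0$, so that the gain vanishes and the two forms coincide. After a translation, $\hx_0=\mb 0$. Let $\mathcal T$ be the map of Lemma~\ref{lem:ideal} for $\rho_0$ and $r=\infty$, and put $t_k=\Tr\mathcal T^{k+1}(\mb 0)$. Then $t_k\uparrow\infty$ and $t_{k+1}\ge\frac12\kappa^2t_k^2$. Define $\xi_0=0$ and $\xi_{k+1}=\rho_0\xi_k+\kappa t_k/2$. The increments of $\xi_k$ are positive and tend to infinity, so they are bounded away from zero.

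Choose a smooth, compactly supported $u$ on $[0,\infty)$ with $|u''|\le\kappa$ and $u(t)=\kappa t^2/2$ near zero. To construct it, let $u''$ be a narrow plateau of height $\kappa$ at zero, and add two small bumps that make $\int u''$ and $\int tu''$ vanish. The Hessian of $\chi(\mb x)=u(\|\mb x\|)$ has eigenvalues $u''(t)$ and $u'(t)/t$ at $t=\|\mb x\|$, so its norm is at most $\kappa$. Set
\[
f(\mb x)=\rho_0\mb x+\mb 1\sum_{k\ge0}\varepsilon^2\chi\big((\mb x-\xi_k\mb 1)/\varepsilon\big).
\]
For small $\varepsilon$ the supports are disjoint and $f\in\mathcal F(\rho,\kappa)$. At $\xi_k\mb 1$ the value of $f$ is $\rho_0\xi_k\mb 1$, its Jacobian is $\rho_0\mb I$, and every Hessian is $\kappa\mb I$. By induction, $\hx_k=\xi_k\mb 1$ and $\Sig_k=\mathcal T^{k+1}(\mb 0)$, which is unbounded.

\section{Proof of Theorem~\ref{thm:inv1}}\label{app:inv1}
\textit{Part 1.} At $\mb z_k$, the map \eqref{eq:inv1} has Jacobian $\overline{\mb F}=\mb F-\mb K^\circ\mb H$ and Hessians $\cA-\mb K^\circ\cB$. By Lemma~\ref{lem:alg}, the map
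\[
\mathcal M(\mb X)=\overline{\mb F}\mb X\overline{\mb F}^T+\mb K^\circ\mb R\mb K^{\circ T}+\mb C(\cA-\mb K^\circ\cB;\mb X)
\]
is non-decreasing. Dropping the last term of \eqref{eq:one} for the inverse filter gives $\oSig_{k+1}\preceq\mathcal M(\oSig_k)$. Part 2 of that lemma, applied to the replica with $\mb L=\mb K^\circ$, gives $\Sig^\circ_{k+1}=\mathcal M(\Sig_k^\circ)+q\mb I$. The claim follows by induction.

\textit{Part 2.} Now $\overline{\mb F}=r\mb F(\Sig_k^\circ+r\mb I)^{-1}$. The inverse gain is $\overline{\mb F}\bm\Gamma$, where $\bm\Gamma=\oSig_k(\oSig_k+r_\epsilon\mb I)^{-1}$ satisfies $\mb 0\preceq\bm\Gamma\preceq\mb I$. With $\mb X_k=\Sig_k^\circ+\oSig_k$,
\begin{equation}\label{eq:z}
\mb z_{k+1}=f(\mb z_k)+\mb b(\cA;\mb X_k)+\mb K^\circ(\mb x_k-\mb z_k)+\overline{\mb F}\bm\Gamma(\mb a_k-\mb z_k).
\end{equation}
Put $\mb u_k=\mb x_k-\mb z_k$ and $\mb e_k=\mb x_k-\hx_k$, and let $\widetilde{\mb F}$ be the average Jacobian between $\mb z_k$ and $\mb x_k$. Then
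\[
\mb u_{k+1}=\big[\widetilde{\mb F}-\mb F+\overline{\mb F}(\mb I-\bm\Gamma)\big]\mb u_k+\overline{\mb F}\bm\Gamma(\mb e_k-\bm\epsilon_k)-\mb b(\cA;\mb X_k)+\mb w_k .
\]
The bracket has norm at most $\theta<1$. Theorem~\ref{thm:upper} bounds the replica, so part 1 bounds $\mb X_k$. The other terms are bounded in $L^2$ by assumption. Hence $\mb u_k$ is bounded in $L^2$, and so is $\hx_k-\mb z_k=\mb u_k-\mb e_k$.

\textit{Part 3.} We apply Steps 1--4 of Appendix~\ref{app:lower} to $(\mb z_k,\Sig_k^\circ)$, with the same filtration. The replica obeys \eqref{eq:full}. The variables $\mb a_k$, $\mb z_k$, $\Sig^\circ_{k+1}$ and $\oSig_{k+1}$ are $\mathcal G_k$-measurable, so \eqref{eq:z} has the form \eqref{eq:noise} with gain $\mb K^\circ$. Steps 1--3 use only these facts and give $\log\Tr\Sig_k^\circ=W2^k+O(\log k)$ with $W>0$.

For Step 4, take $\mb X_k=\Sig_k^\circ+\oSig_k$ in \eqref{eq:anti}. By part 1, its trace lies between $\Tr\Sig_k^\circ$ and $2\Tr\Sig_k^\circ$. Both gains in \eqref{eq:z} have norm at most $\rho$. The norms of $\hx_k$ and $\mb a_k$ are a.s. at most $e^{O(k)}$, since the adversary's filter is stable. Thus \eqref{eq:rem} holds for $\mb z_k$, and Step 4 gives $\log\|\hx_{k+1}-\mb z_{k+1}\|=W2^k+O(\log k)$.

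\section{Proof of Theorem~\ref{thm:inv2}}\label{app:inv2}
\subsection{Preliminaries}
We use two standard facts. The first is the sublevel set estimate \cite[Sec.~2]{CCW}. If $|u^{(j)}|\ge\alpha>0$ on an interval, with $j\ge1$, then the part of the interval where $|u|\le\varepsilon$ has measure at most $C_j(\varepsilon/\alpha)^{1/j}$. The second is L\'evy's extension of the Borel--Cantelli lemma \cite[Sec.~12.15]{Williams}. If $E_k\in\mathcal H_k$ for a filtration $(\mathcal H_k)$, then infinitely many $E_k$ occur a.s. on the event $\sum_k\mathbb P(E_k\mid\mathcal H_{k-1})=\infty$.

For $\omega\ge15$, the system satisfies
\[
1-\tfrac3\omega\le f'\le1-\tfrac1\omega,\qquad |h'-1|\le\omega^{-2},\qquad f''(x)=\cos\omega x,\qquad h''(x)=-\cos\omega^2x .
\]
In particular $h'^2\in[0.99,1.01]$, and $x_k$ is bounded in $L^2$.

\subsection{Proof of the theorem}
\textit{Step 1: The forward filter.} If $\Sigma_k\le1/2$, then $0.01\le P\le0.5+0.01+0.125=0.635$. Therefore
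\[
\frac1{\Sigma_{k+1}}=\frac1P+\frac{H^2}{2+\frac12h''(\zeta)^2P^2}\ge\frac1{0.635}+\frac{0.99}{2.21}>2 .
\]
The same bounds give $1/400\le K\le1/3$. They hold at all evaluation points, so they also apply to the replica. With suitable averages $\widetilde F$ of $f'$ and $\widetilde H$ of $h'$, the forward error satisfies
\[
e_{k+1}=(1-K\widetilde H)\big(\widetilde Fe_k+w_k-\tfrac12f''(\hat x_k)\Sigma_k\big)-K\big(v_{k+1}-\tfrac12h''(\zeta)P\big).
\]
The coefficient of $e_k$ lies in $[0,1-1/\omega]$, and the other terms are bounded in $L^2$. This proves part 1.

\textit{Step 2: The inverse recursion.} From now on $F,H,K,\zeta$ are the replica's quantities. They are functions of $(z,\sigma)=(z_k,\Sigma_k^\circ)$, and $\zeta=f(z)+\frac12\sigma\cos\omega z$. The first derivative of \eqref{eq:inv2} at $z$ is $(1-KH)F$, and the second is
\[
\Phi(z,\sigma)=(1-KH)\cos\omega z+KF^2\cos\omega^2\zeta .
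\]
Put $B_k=\frac12\Phi(z_k,\Sigma_k^\circ)\overline\Sigma_k$. The inverse filter's predicted mean and variance are
\begin{align}
m_{k+1}&=\zeta+K\big(h(x_{k+1})-h(\zeta)-\tfrac12h''(\zeta)P^\circ\big)+B_k,\label{eq:m}\\
t_{k+1}&=(1-KH)^2F^2\overline\Sigma_k+2K^2+2B_k^2 .\label{eq:t}
\end{align}
If $|m_k|>L$, then $g'(m_k)=0$, so $z_k=m_k$ and $\overline\Sigma_k=t_k$. Increasing $z$ by $2\pi/\omega$ increases $\omega^2\zeta$ by $2\pi(\omega-2)$. Hence $F,H,K,\Phi$ are $2\pi/\omega$-periodic in $z$.

\textit{Step 3: Points at which the variance must grow.} Fix $\sigma\in[0,1/2]$. On $[-4\pi/\omega^2,0]$ we have $\partial\zeta/\partial z\ge1/2$. This interval therefore contains a point $z_*$ with $\cos\omega^2\zeta=1$, and we take the largest such point. Everywhere $|\partial\zeta/\partial z|\le\omega$. Call $z$ \textit{good} for $\sigma$ if it is within $\omega^{-4}$ of $z_*$ modulo $2\pi/\omega$.

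At a good point both cosines in $\Phi$ are $1-O(\omega^{-2})$. So $\Phi=1+O(1/\omega)$ and $(1-KH)F=1-K+O(1/\omega)$, with absolute constants. Now
\[
(1-K)^2t+2K^2+\tfrac12t^2-t=\tfrac12(t-2K)^2+K^2t .
\]
For $t\ge0$ and $K\in[1/400,1/3]$, the right side is positive and grows like $t^2/2$. It is thus at least $2c_0(1+t^2)$ for an absolute constant $c_0>0$. Let $E_k$ be the event that $|m_k|>L$ and $m_k$ is good for $\Sigma_k^\circ$. For $\omega$ larger than an absolute constant, \eqref{eq:t} gives
\begin{equation}\label{eq:grow}
t_{k+1}\ge t_k+c_0(1+t_k^2)\qquad\text{on }E_k .
\end{equation}
Fix such an $\omega$. Constants below may depend on $\omega$, $g$ and $\Sigma_\epsilon$.

\textit{Step 4: Randomness of the prediction.} Let $\mathcal H_k$ be generated by $x_j,v_j,\epsilon_j$ for $j\le k$. Then $t_k$ and $\Sigma_k^\circ$ are $\mathcal H_{k-1}$-measurable. By \eqref{eq:m}, given $\mathcal H_{k-1}$, the variable $m_k$ is a function of $w_{k-1}$ with derivative in $[1/500,1/2]$. Let $\bar m$ be its value at $w_{k-1}=0$. The conditional density of $m_k$ then lies between $C^{-1}e^{-C(m-\bar m)^2}$ and $Ce^{-(m-\bar m)^2/C}$, for a constant $C$.

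Within distance $L+2$ of $\bar m$ there is a full period lying outside $[-L,L]$. Hence $\mathbb P(E_k\mid\mathcal H_{k-1})\ge p_0>0$. By \eqref{eq:grow}, any $\lceil2/c_0^2\rceil$ consecutive events bring $c_0t_k$ to at least $2$, and each further event at least squares it. Lemma~\ref{lem:runs} gives
\begin{equation}\label{eq:large}
\limsup_k\log t_k/\log k=\infty\quad\text{a.s.}
\end{equation}

The function $\Phi$ is real analytic. By Step 3, $\Phi(\cdot,\sigma)$ is not identically zero for any $\sigma\in[0,1/2]$. By compactness, finitely many rectangles cover $[0,2\pi/\omega]\times[0,1/2]$, on each of which some $|\partial_z^j\Phi|$, $j\ge0$, is bounded away from zero. The sublevel set estimate gives an integer $J\ge1$ such that $\{z:|\Phi(z,\sigma)|\le\varepsilon\}$ has measure $O(\varepsilon^{1/J})$ per period, uniformly in $\sigma$. The conditional density of $m_k$ modulo the period is bounded. The Borel--Cantelli lemma therefore gives, a.s. for all large $k$,
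\begin{equation}\label{eq:phi}
|\Phi(m_k,\Sigma_k^\circ)|\ge k^{-2J}.
\end{equation}
It also gives $|x_k|+|\hat x_k|+|\epsilon_k|=O(k)$ a.s., since these variables are bounded in $L^2$.

\textit{Step 5: The size of the estimate.} The inverse gain is $\overline K=t_kg'/(g'^2t_k+\Sigma_\epsilon+\frac12g''^2t_k^2)$, with derivatives taken at $m_k$. The arithmetic--geometric mean inequality gives $|\overline K|\le\frac12\sqrt{t_k/\Sigma_\epsilon}$ and $|\overline Kg''t_k|\le\sqrt{t_k/2}$. Since $g$ is bounded, $|z_k-m_k|\le C(1+|\epsilon_k|)\sqrt{t_k}$. Since $h(x)-x$ is bounded and $|\zeta|\le|z_k|+1$, equation \eqref{eq:m} gives
\begin{equation}\label{eq:mB}
|m_{k+1}-B_k|\le|z_k|+C(1+|x_{k+1}|).
\end{equation}
Also $|B_k|\le\sqrt{t_{k+1}}$ by \eqref{eq:t}. Summing these bounds over time yields
\begin{equation}\label{eq:zsize}
|z_k|=O\Big(k^2\big(1+\max_{1\le j\le k}\sqrt{t_j}\big)\Big)\quad\text{a.s.}
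\end{equation}

\textit{Step 6: Divergence.} Put $M=4J+6$, and let $U_k$ be the event
\[
t_k=\max_{1\le j\le k}t_j\ge k^M\qquad\text{and}\qquad|m_k|>L .
\]
The first condition is $\mathcal H_{k-1}$-measurable. It holds infinitely often: by \eqref{eq:large}, infinitely many $k$ have $t_k\ge k^M$, and for each of them the time of the running maximum satisfies it. The second condition has conditional probability at least $p_0$. By L\'evy's lemma, infinitely many $U_k$ occur a.s.

Suppose $U_k$ occurs with $k$ large. Then $z_k=m_k$ and $\overline\Sigma_k=t_k$, so \eqref{eq:phi} gives $|B_k|\ge\frac12k^{-2J}t_k$. By \eqref{eq:mB}, \eqref{eq:zsize} and $\sqrt{t_k}\ge k^{2J+3}$,
\[
m_{k+1}=B_k+O(k^2\sqrt{t_k})=B_k\big(1+O(1/k)\big),\qquad t_{k+1}\ge2B_k^2\ge\tfrac12k^{-4J}t_k^2\ge\tfrac12k^6t_k .
\]
Thus $U_{k+1}$ occurs, and so $U_k$ occurs for all large $k$. From then on $\overline\Sigma_k=t_k$ and $\log t_{k+1}=2\log t_k+O(\log k)$. Lemma~\ref{lem:square} gives $\log\overline\Sigma_k=W2^k+O(\log k)$ with $W>0$. Finally, $z_{k+1}=B_k(1+O(1/k))$ and $\hat x_{k+1}=O(k)$, so $\log|\hat x_{k+1}-z_{k+1}|=W2^k+O(\log k)$. This proves part 2.

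\end{document}
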